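\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Stability of Linear Flocks with Randomly Asymmetric Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a leader followed by $N$ distinct agents on the line, with linear nearest neighbor couplings in position and velocity. Agent $k$ gives its rear neighbor $r_k$ times the weight of its front neighbor. Work on identical and periodically arranged agents has suggested that a long flock can avoid exponentially large transients only if the ratios balance, $\prod r_k=1$. We show that this fails for random agents and find the condition that replaces it.

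We assume that the $r_k$ are i.i.d.\ with a bounded density of compact support in $(0,\infty)$, and that each agent uses the same ratio for position and for velocity. The position and velocity gains may differ arbitrarily between agents, within positive bounds, so the two coupling matrices need not commute. If $\E\sqrt r<1$ or $\E\log r>0$, the transients grow exponentially in $N$. If $\E\log r=0$, their logarithm has order $\sqrt N$ in probability. If $\E\log r<0$ and $\E\sqrt r>1$, and the damping exceeds a threshold independent of $N$, they grow polynomially. Their size is then $N^{1/(2\kappa)+o(1)}$ in probability, where $\kappa\in(0,1/2)$ solves $\E r^\kappa=1$, and the largest acceleration in the flock is bounded in probability. Apart from the borderline $\E\sqrt r=1$, this determines which of these populations can be made flock stable by a choice of damping.
\end{abstract}

\section{Introduction}

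Chains of coupled oscillators with random coefficients have been studied since Dyson \cite{Dyson}. Chains also model automated traffic, where each vehicle sets its acceleration from the relative positions and velocities of its neighbors. In traffic the interaction need not be reciprocal, and a system whose eigenvalues are all stable can still behave very badly. A change in the leader's velocity may be amplified at each vehicle, so that the transient is exponentially large in the number $N$ of vehicles \cite{SPH,TVS}. A family of linearly stable systems whose transients grow less than exponentially is called \emph{flock stable} \cite{CV,BV}.

The basic design question is how an agent should divide its attention between its two neighbors. Let $r$ be the ratio of the rear coupling to the front coupling. For identical agents that use the same ratio in position and velocity, the response grows linearly in $N$ when $r=1$ and exponentially for every other $r$ \cite{V,TVS}. See \cite{MHS} for the necessity of symmetric position coupling with more general controllers.

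Real vehicles are not identical. Hao and Barooah \cite{HB} used a continuum approximation to study the stability margin of a heterogeneous chain. Baldivieso and Veerman \cite{BV} set the goal of finding exact stability conditions for distinct agents. From arrangements of period two and three they concluded that stability has codimension one. Lyons and Veerman \cite{LV} treated every period. For a pattern repeated many times around a circle, their necessary condition is that the product of the position ratios over one period equals $1$. They went on to test the conclusions of the periodic theory numerically on a line of agents with no repetition, in order to learn whether a very long convoy of distinct vehicles is feasible.

In this paper we work directly on the line, and no pattern is repeated. The ratios $r_k$ are i.i.d., with a bounded density of compact support in $(0,\infty)$. Each agent uses its ratio for both position and velocity. The gains are arbitrary within positive bounds. Let $A_N$ be the largest position error relative to the leader after the leader changes its velocity by one unit. We prove the following.
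\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
Law of the ratios & Damping & Transient & Theorem\\ \hline
$\E\sqrt r<1$ & any & $\liminf N^{-1}\log A_N>0$, a.s. & \ref{thm:nec}\\
$\E\sqrt r>1$, $\E\log r<0$ & large & $A_N=N^{1/(2\kappa)+o(1)}$, in probability & \ref{thm:main}\\
$\E\log r=0$ & any & $\log A_N$ of order $\sqrt N$, in probability & \ref{thm:energy}\\
$\E\log r>0$ & any & $N^{-1}\log A_N\to\frac12\E\log r$, a.s. & \ref{thm:energy}
\end{tabular}
\end{center}
Here $\kappa>0$ solves $\E r^\kappa=1$, and ``large'' means above a threshold that does not depend on $N$. The second line is the main result. In that regime $r_1\cdots r_N$ tends to zero exponentially, so the product condition of \cite{LV} does not carry over to flocks without repetition. Two strict inequalities take its place. Moreover, a random population that satisfies the product condition on average, as in the third line, has much larger transients than one in the second line. The damping assumption cannot simply be removed (Section \ref{sec:examples}). We do not decide the case $\E\sqrt r=1$.

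Here is a heuristic reason for the square root. When $\E\log r<0$, stretches of agents over which the product of the ratios reaches $x$ occur with frequency about $x^{-\kappa}$. Such a stretch acts as a soft spring, and multiplies a signal of frequency $\omega$ by about $|1-\omega^2x|^{-1}$. The stiffer springs amplify the signal and the softest ones filter it out. The net attenuation per agent is proportional to
\[
 \int_0^\infty \log|1-\omega^2x|\,\kappa x^{-1-\kappa}\,dx=\pi\cot(\pi\kappa)\,\omega^{2\kappa},
\]
which changes sign at $\kappa=1/2$.

Several ingredients come from other subjects. The soft springs are the traps of a random walk in a random environment \cite{KKS,Sinai,BCGL}. The power $2\kappa$ is the singularity of a Lyapunov exponent predicted by Derrida and Hilhorst \cite{DH} and proved, for positive matrices, by Genovese, Giacomin and Greenblatt \cite{GGG}. Positive matrices correspond to a real Laplace variable. We need imaginary values, where the flock resonates, and we need moment bounds for finite flocks. For these we use the fractional moment method of Aizenman and Molchanov \cite{AM}, and a separation estimate for resonances in the spirit of Minami \cite{Minami}. Competition between disorder and non-reciprocity goes back to Hatano and Nelson \cite{HN}, and \cite{MZM} studies networks whose stability is improved by disorder. In platoon control, heterogeneity has been designed in on purpose, through gains that grow along the string \cite{KD} or through predecessor following controllers whose peaks lie at different frequencies \cite{Pates}. Here all coefficients stay in fixed compact intervals and the order of the agents is left to chance.

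In Section \ref{sec:model} we prove the necessary conditions. They hold even when the velocity ratios differ from the position ratios. In Section \ref{sec:equal} we take the ratios equal, prove linear stability and settle the case $\E\log r\ge0$. Sections \ref{sec:det} and \ref{sec:res} contain the estimates for the polynomial regime, and Section \ref{sec:main} assembles them. Section \ref{sec:examples} gives examples.

\section{Nearest Neighbor Systems with Random Ratios}
\label{sec:model}

We use the notation of \cite{LV}. Let $z_k$ be the position of agent $k$ after the desired spacing is subtracted. The leader follows $z_0(t)=t$ for $t\ge0$. For $1\le k\le N$ we have $z_k(0)=\dot z_k(0)=0$ and
\begin{equation}\label{eq:motion}
 \ddot z_k=-g_x^{(k)}\bigl(z_k+\rho_{x,-1}^{(k)}z_{k-1}+\rho_{x,1}^{(k)}z_{k+1}\bigr)
 -g_v^{(k)}\bigl(\dot z_k+\rho_{v,-1}^{(k)}\dot z_{k-1}+\rho_{v,1}^{(k)}\dot z_{k+1}\bigr).
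\end{equation}
The coefficients in each bracket sum to zero, and the last agent has $\rho_{x,1}^{(N)}=\rho_{v,1}^{(N)}=0$. We make two assumptions throughout.
\begin{itemize}
\item[(A1)] For $k<N$ we have $\rho_{x,1}^{(k)}/\rho_{x,-1}^{(k)}=r_k$. Here $r,r_1,r_2,\dots$ are i.i.d., with a bounded density that vanishes outside an interval $[r_-,r_+]\subset(0,\infty)$.
\item[(A2)] The gains are $g_x^{(k)}=a_k$ and $g_v^{(k)}=\tau b_k$, where $(a_k)$ and $(b_k)$ are deterministic sequences in $[1/g,g]$. We call $\tau>0$ the damping.
\end{itemize}
Random gains in the same range that are independent of the ratios are covered by conditioning. In this section the $\rho_{v,\pm1}^{(k)}$ are any uniformly bounded real numbers. The letters $c,C$ denote positive constants that do not depend on $N$ and may change from line to line.

The size of the transient is
\[
 A_N=\max_{k\le N}\ \sup_{t\ge0}|z_k(t)-z_0(t)|.
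\]
The system is flock stable if, for every $N$, all eigenvalues of the followers' equations have negative real part, and $\limsup N^{-1}\log A_N\le0$.

The Laplace transform will lead to linear systems of the form
\begin{equation}\label{eq:H}
 H_0=1,\qquad H_{k-1}-H_k=\lambda_kH_k+r_k(H_k-H_{k+1}),\quad 1\le k\le N.
\end{equation}
In the equations of a flock of length $N$, the ratio $r_N$ is always replaced by $0$. We write \eqref{eq:H} as $(K+\Lambda)H=e_1$, where $\Lambda=\diag(\lambda_k)$ and $K$ is tridiagonal with rows $(-1,\,1+r_k,\,-r_k)$. Put
\[
 \Pi_k=r_1\cdots r_{k-1},\qquad T_n=\sum_{1\le j\le l\le n}\frac{\Pi_l}{\Pi_j},\qquad
 \langle x,y\rangle=\sum_{k}\Pi_kx_k\overline{y_k}.
\]
The number $T_n$ depends only on $r_1,\dots,r_{n-1}$, and $n\le T_n\le T_{n+1}\le(2+r_+)T_n$.

\begin{Proposition}\label{prop:algebra}
The following hold for any positive $r_1,\dots,r_{N-1}$.
\begin{enumerate}
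\item[(i)] With $x_0=0$ we have $\langle Kx,x\rangle=\sum\Pi_k|x_k-x_{k-1}|^2$. Also $\det K=1$, and $R=K^{-1}$ has entries $R_{kl}=\sum_{j\le\min(k,l)}\Pi_l/\Pi_j$ and trace $T_N$.
\item[(ii)] The determinant $D_N=\det(I+R\Lambda)=1+\sum R_{ll}\lambda_l+\cdots$ is a polynomial in the $\lambda_l$ with non-negative coefficients. If $D_N\ne0$, then $H_N=1/D_N$ and
\begin{equation}\label{eq:increments}
 H_{j-1}-H_j=\sum_{l=j}^N\frac{\Pi_l}{\Pi_j}\lambda_lH_l .
\end{equation}
\item[(iii)] If $T_N\max|\lambda_l|\le1/2$, then $|H_k-1|\le2T_N\max|\lambda_l|$ for all $k$.
\item[(iv)] Define
\begin{equation}\label{eq:riccati}
 u_N=\lambda_N,\qquad v_k=\frac{u_k}{1+u_k},\qquad u_k=\lambda_k+r_kv_{k+1}.
\end{equation}
If no $u_k$ equals $-1$, then $D_N=\prod(1+u_k)$ and $H_{k-1}=(1+u_k)H_k$.
\end{enumerate}
\end{Proposition}

\begin{proof}
With $d_k=x_k-x_{k-1}$ we have $(Kx)_k=d_k-r_kd_{k+1}$. So $K$ is a product of two triangular matrices with unit diagonal. Inverting them gives $R$ and \eqref{eq:increments}, and summation by parts gives the quadratic form. The matrix $R$ is diagonally similar to a positive definite matrix, so its principal minors are positive. These minors are the coefficients of $D_N$. Cramer's rule gives $H_N=1/D_N$. For (iii), note that $(I+R\Lambda)H=(1,\dots,1)^T$ and that the row sums of $R$ are at most $T_N$. Part (iv) is Gaussian elimination starting from the last row.
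\end{proof}

The next proposition gives two lower bounds for $A_N$. The second expresses the fact that a signal needs a time of order $N$ to cross the flock.

\begin{Proposition}\label{prop:lower}
Suppose $A_N<\infty$, and put $H_k(s)=s^2\int_0^\infty e^{-st}z_k(t)\,dt$. For $0<s\le1$,
\begin{equation}\label{eq:lower}
 |1-H_N(s)|\le sA_N,\qquad |H_N(s)|\le C(N+A_N)e^{-c_0sN}.
\end{equation}
The constants $c_0,C>0$ depend only on an upper bound for the absolute values of the coefficients in \eqref{eq:motion}.
\end{Proposition}

\begin{proof}
The first bound follows from $|z_N(t)-t|\le A_N$. For the second, write \eqref{eq:motion} and $\ddot z_0=0$ as a first order system. Its matrix couples only neighboring agents and has $\ell^\infty$ operator norm at most some $C'\ge1$. The initial vector has norm $1$ and is supported on the leader. Put $c_0=1/(e^2C')$. For $t\le c_0N$ we get
\[
 |z_N(t)|\le\sum_{j\ge N}\frac{(C't)^j}{j!}\le2e^{-N}.
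\]
For $t>c_0N$ use $|z_N(t)|\le t+A_N$, and integrate.
\end{proof}

\begin{Theorem}\label{thm:nec}
Assume (A1) and (A2), with arbitrary bounded velocity coefficients $\rho_{v,\pm1}^{(k)}$. If $\E\sqrt r<1$ or $\E\log r>0$, then almost surely $\liminf N^{-1}\log A_N>0$.
\end{Theorem}

\begin{proof}
We need only consider those $N$ for which $A_N<\infty$. The Laplace transform of \eqref{eq:motion} holds for large $s$, and so for all $s>0$ by analytic continuation. For $0<s\le s_0$, with $s_0$ small, divide the $k$th equation by $-g_x^{(k)}\rho_{x,-1}^{(k)}-sg_v^{(k)}\rho_{v,-1}^{(k)}$. We obtain \eqref{eq:H} with $cs^2\le\lambda_k\le Cs^2$, and with each $r_k$ multiplied by a factor in $[e^{-Cs},e^{Cs}]$.

Suppose $\E\log r>0$. Then $T_N\ge\Pi_N$ grows exponentially. Take $s=T_N^{-1/2}$. Proposition \ref{prop:algebra}(ii) gives $D_N\ge1+cs^2e^{-CsN}T_N\ge1+c/2$ for large $N$. The first bound in \eqref{eq:lower} yields $A_N\ge c\,T_N^{1/2}$.

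Suppose $\E\sqrt r<1$. Choose $p\in(1/2,1)$ with $\E r^p<1$, and decrease $s_0$ so that $e^{Cs_0p}\,\E r^p<1$. The stationary ergodic sequence $W_k=\sum_{l\ge k}e^{Cs_0(l-k)}\Pi_l/\Pi_k$ then has a finite $p$th moment. In \eqref{eq:riccati} we have $0\le v_k\le u_k$, and therefore $u_k\le Cs^2W_k$. Since $\log(1+u)\le u^p/p$, the ergodic theorem gives
\[
 \limsup N^{-1}\log D_N\le Cs^{2p}.
\]
Fix $s$ so small that $Cs^{2p}<c_0s$. The second bound in \eqref{eq:lower} now forces $A_N$ to grow exponentially.
\end{proof}

\section{Equal Ratios for Position and Velocity}
\label{sec:equal}

From now on we also assume
\begin{itemize}
\item[(A3)] $\rho_{v,\pm1}^{(k)}=\rho_{x,\pm1}^{(k)}$ for every $k$.
\end{itemize}
In the notation of \cite{LV} this says $L_x=L_v$. The gain matrices $G_x$ and $G_v$ remain unrelated, so $G_xL_x$ and $G_vL_v$ do not commute in general.

The frequency response $H_k(\nu)$ is $\nu^2$ times the Laplace transform of $z_k$, continued as a rational function of $\nu$. It solves \eqref{eq:H} with
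\begin{equation}\label{eq:mu}
 \lambda_k=(1+r_k)\mu_k,\qquad \mu_k=\mu_k(\nu)=\frac{\nu^2}{a_k+\tau b_k\nu}.
\end{equation}

\begin{Theorem}\label{thm:energy}
Assume (A1)--(A3), and let $\tau>0$. For every $N$, all eigenvalues of the followers' equations have negative real part, and
\begin{equation}\label{eq:sandwich}
 c\,T_N^{1/2}\le A_N\le C\sum_{1\le j\le l\le N}\frac{\Pi_l^{1/2}}{\Pi_j}.
\end{equation}
If $\E\log r>0$, then $N^{-1}\log A_N\to\frac12\E\log r$ almost surely. If $\E\log r=0$, then the system is almost surely flock stable, and
\[
 \lim_{x\to\infty}\ \liminf_{N\to\infty}\ \Prob\bigl(x^{-1}\sqrt N\le\log A_N\le x\sqrt N\bigr)=1 .
\]
\end{Theorem}

\begin{proof}
Put $y_k=z_k-t$, $E_x=\diag(a_k/(1+r_k))$ and $E_v=\diag(\tau b_k/(1+r_k))$. Then
\begin{equation}\label{eq:y}
 \ddot y=-E_xKy-E_vK\dot y .
\end{equation}
All three matrices are self-adjoint and positive for $\langle\cdot,\cdot\rangle$. The positive definite form $\mathcal E=\langle K\dot y,\dot y\rangle+\langle E_xKy,Ky\rangle$ satisfies
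\[
 \dot{\mathcal E}=-2\langle E_vK\dot y,K\dot y\rangle\le0 .
\]
If $\mathcal E$ is constant along a solution, then $\dot y\equiv0$, and so $y\equiv0$. This proves linear stability.

Our initial condition has $\mathcal E(0)=1$. Hence $|(Ky)_l|\le C\Pi_l^{-1/2}$ at all times, and $y=R(Ky)$ gives the upper bound. For the lower bound take $s=T_N^{-1/2}$. Then $D_N\ge1+c$, and the first inequality in \eqref{eq:lower} applies.

Finally, $S_k=\log\Pi_k$ is a random walk with bounded, non-degenerate steps. By \eqref{eq:sandwich},
\[
 \tfrac12\max_{l\le N}S_l-C\le\log A_N\le\max_{j\le l\le N}\bigl(\tfrac12S_l-S_j\bigr)+2\log N+C .
\]
The remaining claims follow from the strong law of large numbers and Donsker's theorem.
\end{proof}

When $\E\log r<0$ the upper bound in \eqref{eq:sandwich} is exponentially large, and we turn to the frequency domain. Put $\omega_*=\sqrt{2g}$.

\begin{Proposition}\label{prop:freq}
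Fix $\tau>0$.
\begin{enumerate}
\item[(i)] There is $c_1>0$, with $c_1\omega_*\le1/100$, such that $\|(K+\Lambda(\nu))^{-1}\|\le C\omega^{-3}$ whenever $0<\omega\le\omega_*$ and $|\nu-i\omega|\le c_1\omega^2$. The norm is that of $\langle\cdot,\cdot\rangle$.
\item[(ii)] For $\omega\ge\omega_*$ we have $|H_k(i\omega)|\le1$ for all $k$, and
\[
 \Bigl|H_1(i\omega)-\frac{\tau b_1}{(1+r_1)(1+i\omega)}\Bigr|\le\frac C{\omega^2},\qquad
 |H_k(i\omega)|\le\frac C{\omega^2}\quad(k\ge2).
\]
\end{enumerate}
\end{Proposition}

\begin{proof}
We have $\Im\mu_k(i\omega)=\tau b_k\omega^3/(a_k^2+\tau^2b_k^2\omega^2)\ge c\omega^3$, and $|\mu_k'(\nu)|\le C\omega$ for $|\nu-i\omega|\le\omega/100$. So for small $c_1$ we have $\Im\langle(K+\Lambda)x,x\rangle\ge c\omega^3\langle x,x\rangle$ on the disc. This is (i).

Equation \eqref{eq:H} can be written
\[
 (1+\mu_k)H_k=\frac{H_{k-1}+r_kH_{k+1}}{1+r_k}.
\]
For $\omega^2\ge2a_k$ we have $|1+\mu_k(i\omega)|\ge1$. Thus the first index at which $|H_k|$ is maximal is $k=0$. Since $(1+\mu_k)^{-1}=\tau b_k/(i\omega)+O(\omega^{-2})$, the same equation gives $|H_k|\le C/\omega$ for $k\ge1$. Using it once more gives the stated bounds.
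\end{proof}

\section{Growth of the Characteristic Determinant}
\label{sec:det}

In this section and the next we assume $\E\log r<0$ and $\E\sqrt r>1$. By convexity there is a unique $\kappa\in(0,1/2)$ with $\E r^\kappa=1$, and $\gamma=\E r^{\kappa/2}<1$. Our aim is Proposition \ref{prop:decay}, which says that the frequency response decays along the flock. The constants in this section depend only on the law of $r$ and on $g$.

Put $Y_j=\sum_{l\ge j}\Pi_l/\Pi_j=1+r_jY_{j+1}$ and $Y=Y_1$. We use the theorem of Kesten \cite{Kesten} and Goldie \cite{Goldie}: if $r>0$, $\E r^\kappa=1$, $\E r^\kappa\log^+r<\infty$ and $\log r$ is non-arithmetic, then
\begin{equation}\label{eq:kesten}
 x^\kappa\,\Prob(Y>x)\to c_Y\in(0,\infty)\qquad(x\to\infty).
\end{equation}
These hypotheses hold here by (A1).

\begin{Proposition}\label{prop:T}
The variable $Y$ has a density $f(y)\le Cy^{-1-\kappa}$. Furthermore,
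\begin{equation}\label{eq:Ttail}
 \Prob(T_n>x)\le Cnx^{-\kappa},
\end{equation}
and $\log T_N/\log N\to1/\kappa$ in probability.
\end{Proposition}

\begin{proof}
From $Y=1+r_1Y_2$ and (A1) we get $f(y)\le C\,\E[Y_2^{-1};\,Y_2\ge(y-1)/r_+]$. Since $Y,Y_2\ge1$, the density bound follows from \eqref{eq:kesten}. Next, $T_n\le Y_1+\dots+Y_n$, so $\Prob(T_n>x)\le n\,\E\min(1,Y/x)\le Cnx^{-\kappa}$.

For a lower bound put $m=\lceil\log^2N\rceil$. The remainder $Y-\sum_{l\le m}\Pi_l$ has $(\kappa/2)$th moment at most $C\gamma^m$. So for large $N$ and $1\le x\le N^{1/\kappa}$ we have $\Prob(\sum_{l\le m}\Pi_l>x)\ge cx^{-\kappa}$. The sum $T_N$ contains $\lfloor N/m\rfloor$ independent copies of $\sum_{l\le m}\Pi_l$. Therefore $\Prob(T_N\le N^{1/\kappa-\eta})\to0$ for every $\eta>0$.
\end{proof}

Fix $Q=2g(1+r_+)$. We call a deterministic complex sequence $(\mu_k)$ \emph{$\e$-admissible} if $\e/Q\le|\mu_k|\le Q\e$ and all the $\mu_k$ lie in one sector of opening $2\pi/3$ with vertex $0$. The sector may point in any direction. In the rest of this section $\e$ is small, and we study \eqref{eq:H} with $\lambda_k=(1+r_k)\mu_k$ for such a sequence.

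We will average over one ratio at a time, using
\begin{equation}\label{eq:average}
 \E|\alpha+\beta r|^{-1/2}\le C_0\,(|\alpha|+|\beta|)^{-1/2}\qquad(\alpha,\beta\in\mathbb C,\ \alpha\ne0).
\end{equation}
This is clear if $|\beta|r_+\le|\alpha|/2$. Otherwise use $|\alpha+\beta r|\ge|\beta|\,|r+\Re(\alpha/\beta)|$ and the bound on the density. For example,
\[
 1+u_k=(1+\mu_k)+r_k(\mu_k+v_{k+1}),
\]
and $v_{k+1}$ depends only on $r_{k+1},r_{k+2},\dots$. So almost surely no $u_k$ equals $-1$. Since $v_k=1-(1+u_k)^{-1}$, we also get
\begin{equation}\label{eq:vmoment}
 \E|v_k|^{1/2}+\E|u_k|^{1/2}\le C .
\end{equation}

We need two facts about cutting the flock at agent $n\le N$. First, $(H_k/H_n)_{k\ge n}$ is the response of the flock led by agent $n$. It depends only on the $r_j$ with $j>n$. Second, let $\alpha$ and $\beta$ be the solutions of equations $1,\dots,n-1$ in \eqref{eq:H}, without the condition at $0$, that have $(\alpha_{n-1},\alpha_n)=(1+\mu_n,1)$ and $(\beta_{n-1},\beta_n)=(1,0)$. They depend only on $r_1,\dots,r_{n-1}$. Also $\alpha_0=D_n$, the determinant for the flock of the first $n$ followers. By linearity,
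\begin{equation}\label{eq:cut}
 H_k=\frac{\alpha_k+r_nw\beta_k}{\alpha_0+r_nw\beta_0}\qquad(0\le k\le n).
\end{equation}
Here $w=\mu_n+v_{n+1}$ if $n<N$, and $w=0$ if $n=N$. It depends only on the $r_j$ with $j>n$.

\begin{Proposition}\label{prop:apriori}
For small $\e$, every $\e$-admissible sequence and all $n\le N$, almost surely
\[
 \E\Bigl[\max_{0\le k\le n}|H_k|^{1/2}\Bigm| r_j,\ j>n\Bigr]\le Ce^{Cn\e^\kappa}.
\]
\end{Proposition}

\begin{proof}
Every solution $x$ of equations $1,\dots,n-1$ satisfies
\[
 x_k=x_n+(x_{n-1}-x_n)\sum_{k<j\le n}\frac{\Pi_n}{\Pi_j}+\sum_{k<j\le l<n}\frac{\Pi_l}{\Pi_j}\lambda_lx_l .
\]
The first sum is largest at $k=0$ and is at most $T_n$. Suppose $\e T_n\le c_2$, where $c_2=1/(8Q(1+r_+))$. Then the last sum has modulus at most $\frac18\max|x_l|$, and $|\mu_n|T_n\le\frac18$. It follows that $|\alpha_k|\le3|\alpha_0|$ and $|\beta_k|\le3|\beta_0|$ for all $k\le n$. By \eqref{eq:cut} and \eqref{eq:average},
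\begin{equation}\label{eq:short}
 \E\Bigl[\max_{k\le n}|H_k|^{1/2}\Bigm| r_j,\ j\ne n\Bigr]\le C_1\qquad\text{on }\{\e T_n\le c_2\}.
\end{equation}

Let $m(n)$ be the best almost sure bound in the proposition, over all $N\ge n$ and all $\e$-admissible sequences. For $j\le n$,
\begin{equation}\label{eq:split}
 \max_{k\le n}|H_k|\le\max_{k\le j}|H_k|\cdot\max_{j\le k\le n}|H_k/H_j| .
\end{equation}
Hence $m(n)\le m(j)m(n-j)$. As $m(1)\le C_1$, every $m(n)$ is finite.

Let $\sigma$ be the first $j$ with $\e T_j>c_2/(2+r_+)$. Then $\e T_\sigma\le c_2$, and the event $\{\sigma=j\}$ depends only on $r_1,\dots,r_{j-1}$. On $\{\sigma\ge n\}$ use \eqref{eq:short}. On $\{\sigma=j\}$ with $j<n$, use \eqref{eq:split} and integrate over $r_j$ first. This gives
\[
 m(n)\le C_1+C_1\sum_{j<n}\Prob(\sigma=j)\,m(n-j).
\]
By \eqref{eq:Ttail} we have $\Prob(\sigma\le n_0)\le1/(2C_1)$ for $n_0=\lfloor c\e^{-\kappa}\rfloor$ and a small $c$. Thus $m(n)\le2C_1$ for $n\le n_0$. Submultiplicativity finishes the proof.
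\end{proof}

To turn this bound into decay we estimate $\E\log|D_n|$. The tool is the function
\[
 \Phi(u)=\E\log|1+uY|,\qquad u\in\mathbb C .
\]

\begin{Proposition}\label{prop:Phi}
We have $|\Phi(u)-\Phi(u')|\le C|u-u'|^\kappa$. As $\e\to0$, locally uniformly in $u$,
\[
 \e^{-\kappa}\Phi(\e u)\to h(u)=\frac{\pi c_Y}{\sin\pi\kappa}\,|u|^\kappa\cos(\kappa\arg u),\qquad\arg u\in[-\pi,\pi].
\]
\end{Proposition}

\begin{proof}
By the density bound, $|\Phi(u)-\Phi(u')|$ is at most a constant times
\[
 J(u,u')=\int_0^\infty\bigl|\log|1+uy|-\log|1+u'y|\bigr|\,y^{-1-\kappa}\,dy .
\]
This is homogeneous of degree $\kappa$, and $J(u,0)\le C|u|^\kappa$. So it suffices to treat $|u|=1$ and $d=|u-u'|\le1/2$. Since $\log(1+x)\le\sqrt x$, the difference of logarithms is at most
\[
 (dy)^{1/2}\Bigl(|1-y|^{-1/2}+\bigl|1-|u'|y\bigr|^{-1/2}\Bigr).
\]
Because $\kappa<1/2$, we get $J\le Cd^{1/2}\le Cd^\kappa$.

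Next, $\e^{-\kappa}\Phi(\e u)=\int\log|1+uy|\,y^{-1-\kappa}f_\e(y)\,dy$, where $f_\e(y)=(y/\e)^{1+\kappa}f(y/\e)$. The functions $f_\e$ are uniformly bounded. By \eqref{eq:kesten} they converge to the constant $\kappa c_Y$ when tested against $y^{-1-\kappa}1_{y>x}$, for any $x>0$. These test functions span a dense subspace of $L^1(0,\infty)$. Hence
\[
 \e^{-\kappa}\Phi(\e u)\to\kappa c_Y\int_0^\infty\log|1+uy|\,y^{-1-\kappa}\,dy .
\]
Off the negative axis, $\kappa\int_0^\infty\log(1+uy)y^{-1-\kappa}dy=\pi u^\kappa/\sin\pi\kappa$. This identifies the limit there. The H\"older bound extends the formula to the negative axis and makes the convergence locally uniform.
\end{proof}

Since $\kappa<1/2$, we have $h(u)\ge c|u|^\kappa$ in every direction. This is the source of the threshold.

\begin{Proposition}\label{prop:mean}
There are $c_3,C_3>0$ with the following property. Fix $\ell\ge1$, and put $n=\lfloor\ell\e^{-\kappa}\rfloor$ and $X=\log|D_n|$. For all sufficiently small $\e$ (depending on $\ell$) and every $\e$-admissible sequence,
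\[
 \E X\ge c_3\ell-C_3,\qquad \E(X^+)^2\le C_3\ell^2 .
\]
\end{Proposition}

\begin{proof}
We work in the flock of length $n$. For $u\neq-1$ we have $1+uY=(1+u)\bigl(1+\frac{r_1u}{1+u}Y_2\bigr)$, and so
\[
 \log|1+u|=\Phi(u)-\E\,\Phi\Bigl(\frac{ru}{1+u}\Bigr).
\]
Apply this to each $u_k$. The ratio $r_{k-1}$ is independent of $u_k$, and $r_{k-1}v_k=u_{k-1}-\lambda_{k-1}$ for $k\ge2$. Also $u_n-\lambda_n=0$. Summing over $k$ gives
\begin{equation}\label{eq:telescope}
 \E X=\sum_{k=1}^n\E\bigl[\Phi(u_k)-\Phi(u_k-\lambda_k)\bigr]-\E\,\Phi(rv_1).
\end{equation}
By \eqref{eq:vmoment} and $|\Phi(u)|\le C|u|^\kappa$, every term is integrable, and the last is bounded independently of $\ell$.

We compare $u_k$ with the solution of the linearized recursion,
\[
 U_k=\lambda_k+r_kU_{k+1}=\sum_{l=k}^n\frac{\Pi_l}{\Pi_k}\lambda_l,\qquad U_{n+1}=0 .
\]
Clearly $|U_k|\le C\e Y_k$. We claim that $(u_k-U_k)/\e\to0$ in probability as $\e\to0$, uniformly in $k$ and in the admissible sequence. By cutting the flock, it is enough to prove this for $k=1$, uniformly over flocks of length at most $\ell\e^{-\kappa}$. For these flocks $M=\max_l|H_l|\ge1$ is bounded in probability, by Proposition \ref{prop:apriori}. Equation \eqref{eq:increments} gives $|H_{j-1}-H_j|\le C\e MY_j$. Applying it again to $v_1=1-H_1$, we find
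\[
 |v_1-U_1|\le C\e\sum_l\Pi_l|H_l-1|\le C\e M\sum_{l\ge1}\Pi_l\min\{1,\e(Y_1+\dots+Y_l)\}.
\]
The last sum does not depend on the sequence or on the length. It tends to $0$ almost surely by dominated convergence. Since $u_1=v_1/(1-v_1)$, the claim follows.

By the claim and Proposition \ref{prop:Phi},
\[
 \e^{-\kappa}\bigl[\Phi(u_k)-\Phi(u_k-\lambda_k)\bigr]-\e^{-\kappa}\bigl[h(U_k)-h(U_k-\lambda_k)\bigr]
\]
tends to $0$ in probability, uniformly. It is also bounded, because $\Phi$ and $h$ are H\"older of order $\kappa$ and $|\lambda_k|\le C\e$. So its mean tends to $0$ uniformly. As $n\e^\kappa\le\ell$, the sum in \eqref{eq:telescope} equals
\[
 \sum_{k=1}^n\E\bigl[h(U_k)-h(r_kU_{k+1})\bigr]+o(1)=\E\,h(U_1)+o(1).
\]
Here we used $h(rU)=r^\kappa h(U)$ and $\E r^\kappa=1$.

Put $Y^{(n)}=\sum_{l\le n}\Pi_l$. The sector condition gives $|U_1|\ge c\e Y^{(n)}$, so $h(U_1)\ge c\e^\kappa(Y^{(n)})^\kappa$. Using $\E r^\kappa=1$ again, and then concavity,
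\[
 \E(Y^{(n)})^\kappa-\E(Y^{(n-1)})^\kappa=\E\bigl[(Y^{(n)})^\kappa-(Y^{(n)}-1)^\kappa\bigr]\ge\E\bigl[Y^\kappa-(Y-1)^\kappa\bigr]>0 .
\]
This holds for every $n\ge1$. Hence $\E\,h(U_1)\ge cn\e^\kappa$, which proves the first inequality.

For the second, replacing each $\lambda_k$ by $|\lambda_k|$ can only increase $|D_n|$, by Proposition \ref{prop:algebra}(ii). After this replacement $0\le v_k\le\min(1,u_k)$. Thus $u_k\le C\xi_k$, where $\xi_k=\min(1,\e Y_k)$, and $X^+\le C\sum_{k\le n}\xi_k$. For $k\le j$,
\[
 \xi_k\le\min\Bigl(1,\ \e\sum_{k\le l<j}\frac{\Pi_l}{\Pi_k}\Bigr)+\Bigl(\frac{\Pi_j}{\Pi_k}\Bigr)^{\kappa/2}(\e Y_j)^{\kappa/2}.
\]
Both the first term and $\Pi_j/\Pi_k$ are independent of $Y_j$. The density bound shows that $\E\xi_j$ and $\E[(\e Y_j)^{\kappa/2}\xi_j]$ are at most $C\e^\kappa$. So $\E\xi_k\xi_j\le C\e^{2\kappa}+C\gamma^{j-k}\e^\kappa$. Now sum over $k\le j\le n$.
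\end{proof}

\begin{Proposition}\label{prop:decay}
There are $\e_0>0$ and $\theta\in(0,1/4]$ such that, for $\e\le\e_0$, every $\e$-admissible sequence and all $0\le j\le N$,
\[
 \E\max_{j\le k\le N}|H_k|^\theta\le Ce^{-cj\e^\kappa}.
\]
\end{Proposition}

\begin{proof}
Fix $\ell$ with $c_3\ell-C_3\ge2\log C_0+2$, and let $n$ and $X$ be as in Proposition \ref{prop:mean}. Proposition \ref{prop:apriori}, for the flock of length $n$, bounds $\E e^{X^-/2}$ in terms of $\ell$. Use the inequality $e^{-\theta X}\le1-\theta X+\frac12\theta^2X^2e^{\theta X^-}$. For $\theta\le1/4$ it gives
\[
 \E e^{-\theta X}\le1-\theta(2\log C_0+2)+C_\ell\theta^2 .
\]
Fix $\theta\le1/4$ with $C_\ell\theta\le1$. In any flock of length at least $n$, equation \eqref{eq:cut} gives $H_n=(D_n+r_nw\beta_0)^{-1}$. Average over $r_n$, using \eqref{eq:average} and Jensen's inequality, and then over $r_1,\dots,r_{n-1}$:
\[
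 \E\bigl[|H_n|^\theta\bigm|r_i,\ i>n\bigr]\le C_0^{2\theta}\,\E e^{-\theta X}\le e^{-\theta}.
\]
Apply this successively to the first $q$ groups of $n$ agents, and apply Proposition \ref{prop:apriori} to the next group. For $qn\le N$ we obtain
\[
 \E\max_{qn\le k\le\min(N,(q+1)n)}|H_k|^\theta\le Ce^{-\theta q}.
\]
Summing over $q\ge\lfloor j/n\rfloor$ proves the proposition.
\end{proof}

\section{Resonances Near 0}
\label{sec:res}

We return to the functions $\mu_k(\nu)$ of \eqref{eq:mu}. Put
\begin{equation}\label{eq:tau0}
 \tau_0=\omega_*/\e_0 ,
\end{equation}
and fix $\tau\ge\tau_0$. Constants may now depend on $\tau$.

For $0<\omega\le\omega_*$ put $\e=\omega^2(1+\tau^2\omega^2)^{-1/2}$. Then $c\omega^2\le\e\le\omega_*/\tau\le\e_0$. The numbers $\mu_k(i\omega)$ lie in the second quadrant and have modulus in $[\e/g,g\e]$. If $|\nu-i\omega|\le\omega/100$, then $|\mu_k(\nu)/\mu_k(i\omega)-1|\le1/20$. So $(\mu_k(\nu))$ is $\e$-admissible on this disc.

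Write $I_\Omega=[\Omega/2,\Omega]$ for $0<\Omega\le\omega_*$. On the discs of Proposition \ref{prop:freq}(i) the $H_k$ are analytic, so $\max_{k\ge j}|H_k|^\theta$ is subharmonic. For $\omega\in I_\Omega$ each disc has area at least $c\Omega^4$, and their union has area at most $C\Omega^3$. The mean value inequality and Proposition \ref{prop:decay} give
\begin{equation}\label{eq:sup}
 \E\sup_{\omega\in I_\Omega}\ \max_{j\le k\le N}|H_k(i\omega)|^\theta\le C\,\Omega^{-1}e^{-cj\Omega^{2\kappa}} .
\end{equation}
This will be enough for polynomial growth. To find the exponent we show that the peaks of the response come from well separated simple poles, so that they add little to its integral. Put $M(\nu)=\max_{0\le k\le N}|H_k(\nu)|$.

\begin{Proposition}\label{prop:L1}
For every $\eta>0$ there are $c,C>0$ such that, for all $N$ and all $0<\Omega\le\omega_*$,
\[
 \Prob\Bigl(\int_{I_\Omega}M(i\omega)\,d\omega>\Omega^{1-\eta}\Bigr)\le C\,\Omega^c .
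\]
\end{Proposition}

\begin{proof}
Fix a small $\delta<\min(\kappa,\theta)/20$. We may assume that $\Omega$ is small. We call an event \emph{likely} if its probability is at least $1-C\Omega^c$, uniformly in $N$. Put $n=\lceil\Omega^{-2\kappa-\delta}\rceil$. By \eqref{eq:Ttail} it is likely that
\begin{equation}\label{eq:Tn}
 T_n\le\Omega^{-2-2\delta/\kappa}.
\end{equation}

\emph{Step 1: reduction to $N\le n$.} Suppose $N>n$. Let $\tilde H$, $\tilde K$ and $\tilde\Lambda$ refer to the flock of the first $n$ followers. The vector $x=(H_k-\tilde H_k)_{1\le k\le n}$ satisfies
\[
 (\tilde K+\tilde\Lambda)x=-r_n(\mu_nH_n+H_n-H_{n+1})\,e_n .
\]
For $\omega\in I_\Omega$, Proposition \ref{prop:freq}(i) and $\Pi_n/\Pi_k\le T_n$ give $|x_k|\le C\Omega^{-3}T_n^{1/2}\max_{l\ge n}|H_l|$. By \eqref{eq:sup} it is likely that $\max_{l\ge n}|H_l|\le\exp(-c\Omega^{-\delta})$ throughout $I_\Omega$. Then $M\le1+\max_k|\tilde H_k|$ there. So we may assume $N\le n$.

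\emph{Step 2: independent blocks.} Let $B$ be the upper triangular matrix with entries
\[
 B_{jl}=\Bigl(\frac{1+r_l}{a_l}\,\frac{\Pi_l}{\Pi_j}\Bigr)^{1/2}\qquad(j\le l),
\]
and let $\Theta(\nu)=\diag\bigl((1+\tau b_l\nu/a_l)^{-1}\bigr)=I+O(|\nu|)$. The matrix $R\Lambda$ is diagonally similar to $\nu^2B^TB\Theta$. Therefore
\[
 D_N(\nu)=\det\bigl(I+\nu^2B\,\Theta(\nu)B^T\bigr).
\]
Matrix norms in the rest of the proof are Euclidean.

Divide the followers into consecutive blocks of length $n'=\lceil\Omega^{-2\kappa+2\delta}\rceil$, the last possibly shorter. There are at most $C\Omega^{-3\delta}$ blocks. Let $B'$ be the block diagonal part of $B$. Its blocks are independent. The squared Hilbert--Schmidt norms of $B$ and $B'$ are at most $CT_n$. A division between agents $m$ and $m+1$ contributes at most $C\sum_{j\le m<l}\Pi_l/\Pi_j$ to that of $B-B'$. This sum has $(\kappa/2)$th moment at most $\sum_{j\le m<l}\gamma^{l-j}\le C$. Hence $\E\|B-B'\|^\kappa\le C\Omega^{-3\delta}$, and it is likely that $\|B-B'\|\le\Omega^{-4\delta/\kappa}$. Together with \eqref{eq:Tn}, this gives
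\begin{equation}\label{eq:perturb}
 \|\nu^2B\Theta B^T-\nu^2B'B'^T\|\le C\,\Omega^{1-5\delta/\kappa}\le\Omega^{1/2}\qquad(|\nu|\le2\Omega).
\end{equation}

\emph{Step 3: separation of singular values.} Call a singular value \emph{large} if it is at least $1/(2\Omega)$. We first show that it is likely that no block of $B'$ has two large singular values.

Starting at the first agent of a block, extend a segment until the sum of $\Pi_l/\Pi_j$, over pairs $j\le l$ in the segment, first exceeds $c_4\Omega^{-2}$. Call that segment complete and start another at the next agent. For each segment, complete or not, the sum is at most $(2+r_+)c_4\Omega^{-2}$. For small $c_4$ its diagonal submatrix therefore has norm less than $1/(2\Omega)$. The submatrix linking two segments has rank one. So a block with two large singular values must contain two complete segments. Successive segments use independent ratios. By \eqref{eq:Ttail} the probability of two complete segments is at most $(Cn'\Omega^{2\kappa})^2\le C\Omega^{4\delta}$. The sum over all blocks is at most $C\Omega^\delta$.

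Now put $\zeta=\Omega^{7\delta/\theta}$, and fix a block $B_0$ and a number $x\ge1/(2\Omega)$. Consider the event that $B_0$ has exactly one large singular value $s$, and that $|s/x-1|\le\zeta$. On this event
\[
 |\det(I-x^{-2}B_0B_0^T)|\le3\zeta .
\]
Condition on the ratio of the last agent of the block. This determinant is then the reciprocal of the response of that agent, in the flock formed by the block. The parameters are $\mu_l=-1/(a_lx^2)$, with the last of them multiplied by $1+r_l$. This sequence is $x^{-2}$-admissible. By Proposition \ref{prop:decay} and Markov's inequality, the event has probability at most $C\zeta^\theta$.

By independence we may take $x$ to be the top singular value of another block, whenever that value is large. There are at most $C\Omega^{-6\delta}$ pairs of blocks, and $\zeta^\theta=\Omega^{7\delta}$. So it is likely that the large singular values of $B'$ are simple, and that any two of them satisfy $|s/s'-1|>\zeta$.

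\emph{Step 4: integration.} Let $\mathcal A$ be the annulus $\Omega/4\le|\nu|\le2\Omega$. For $\nu\in\mathcal A$ and small $\Omega$, the sequence $(\mu_k(\nu))$ is $|\nu|^2$-admissible. By Proposition \ref{prop:decay} it is likely that the area integral satisfies
\begin{equation}\label{eq:area}
 \int_{\mathcal A}M^\theta\le\Omega^{2-\delta}.
\end{equation}
Assume that all the likely events above occur. The zeros of $\det(I+\nu^2B'B'^T)$ are the points $\pm i/s$, where $s$ runs over the singular values of $B'$. By Step 3, those in $\mathcal A$ are simple and at least $\zeta\Omega/4$ apart.

Put $d=\zeta\Omega/100$ and fix $\omega_0\in I_\Omega$. The disc $|\nu-i\omega_0|\le6d$ lies in $\mathcal A$ and contains at most one of these zeros. So one of the two rings
\[
 d\le|\nu-i\omega_0|\le2d,\qquad 4d\le|\nu-i\omega_0|\le5d
\]
is at distance at least $d$ from all the zeros. On that ring $|1+\nu^2s^2|\ge c\zeta$ for every $s$. This is clear if $s|\nu|\le1/2$. Otherwise $|1+\nu^2s^2|=s^2|\nu-i/s|\,|\nu+i/s|\ge s^2d|\nu|\ge d/(4|\nu|)$.

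Since $\Omega^{1/2}/\zeta\to0$, estimate \eqref{eq:perturb} shows that every matrix on the line segment from $I+\nu^2B'B'^T$ to $I+\nu^2B\Theta B^T$ is invertible on the ring. By the argument principle, $D_N$ has no zero on the ring and at most one zero $\nu_0$, counted with multiplicity, inside it.

On the middle circle of the ring, subharmonicity and \eqref{eq:area} give
\[
 M\le(Cd^{-2}\Omega^{2-\delta})^{1/\theta}\le C\Omega^{-15\delta/\theta^2}.
\]
If there is no zero inside, the maximum principle gives the same bound inside the circle. Otherwise the functions $(\nu-\nu_0)H_k(\nu)$ are analytic there, by Cramer's rule, and
\[
 M(i\omega)\le C\Omega^{-15\delta/\theta^2}\frac{d}{|i\omega-\nu_0|}\qquad(|\omega-\omega_0|\le d).
\]
For $\omega\in I_\Omega$ we have $|i\omega-\nu_0|\ge c\Omega^2$, by Proposition \ref{prop:freq}(i). In either case the integral of $M$ over $I_\Omega\cap[\omega_0-d,\omega_0+d]$ is at most $Cd\,\Omega^{-15\delta/\theta^2}\log(1/\Omega)$. Cover $I_\Omega$ by at most $\Omega/d$ such intervals, and take $\delta<\eta\theta^2/15$.
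\end{proof}

\section{Size of the Transients}
\label{sec:main}

We can now prove the main result. Let $F_N=\sup_{\omega\in\mathbb R}\max_{k\le N}|H_k(i\omega)|$ be the largest amplification of a periodic motion of the leader.

\begin{Theorem}\label{thm:main}
Assume (A1)--(A3), $\E\log r<0$ and $\E\sqrt r>1$. Let $\kappa\in(0,1/2)$ solve $\E r^\kappa=1$. There is $\tau_0$, depending only on the law of $r$ and on $g$, such that the following hold for every $\tau\ge\tau_0$.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that, almost surely, $A_N+F_N\le N^C$ for all large $N$. In particular the system is almost surely flock stable.
\item[(ii)] In probability,
\[
 \frac{\log A_N}{\log N}\longrightarrow\frac1{2\kappa}.
\]
\item[(iii)] For every $\eta>0$, the probability that $\max_k\sup_t|\dot z_k(t)|\le N^\eta$ tends to $1$. The random variables $\max_{1\le k\le N}\sup_{t>0}|\ddot z_k(t)|$ are bounded in probability, uniformly in $N$.
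\end{enumerate}
\end{Theorem}

\begin{proof}
Take $\tau_0$ from \eqref{eq:tau0}. By Theorem \ref{thm:energy}, $y_k=z_k-t$ decays exponentially in $t$. Its Laplace transform is $(H_k(\nu)-1)/\nu^2$. Fourier inversion gives
\begin{equation}\label{eq:inversion}
 A_N\le\frac1\pi\max_k\int_0^\infty\frac{|H_k(i\omega)-1|}{\omega^2}\,d\omega .
\end{equation}
At the lowest frequencies, Proposition \ref{prop:algebra}(iii) gives
\begin{equation}\label{eq:lowfreq}
 |H_k(i\omega)-1|\le C\omega^2T_N\qquad\text{whenever }\omega^2T_N\le c .
\end{equation}

(i) By \eqref{eq:Ttail} and the Borel--Cantelli lemma, almost surely $T_N\le N^{3/\kappa}$ for large $N$. Then \eqref{eq:lowfreq} applies for $\omega\le N^{-2/\kappa}$. Summing \eqref{eq:sup} with $j=0$ over dyadic intervals gives
\[
 \E\sup_{N^{-2/\kappa}\le\omega\le\omega_*}M(i\omega)^\theta\le CN^{2/\kappa}.
\]
For $\omega\ge\omega_*$ we have $M=1$. Markov's inequality and the Borel--Cantelli lemma now bound $F_N$ by a power of $N$. Equations \eqref{eq:inversion} and \eqref{eq:lowfreq} then do the same for $A_N$.

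(ii) The lower bound follows from \eqref{eq:sandwich} and Proposition \ref{prop:T}. For the upper bound fix $\eta\in(0,1)$ and put
\[
 Z_N=\sup_{\Omega}\ \Omega^{\eta-1}\int_{I_\Omega}M(i\omega)\,d\omega,\qquad\Omega\in\{2^{-j}\omega_*:j\ge0\}.
\]
The probabilities in Proposition \ref{prop:L1} are summable in $j$, uniformly in $N$, and \eqref{eq:sup} controls any finite number of the intervals. So $Z_N$ is bounded in probability.

Put $\Omega_N=N^{-1/(2\kappa)-\eta}$. With probability tending to $1$ we have $T_N\le N^{1/\kappa+\eta}$, and then \eqref{eq:lowfreq} applies for $\omega\le\Omega_N$. Split \eqref{eq:inversion} at $\Omega_N$ and $\omega_*$, and use $|H_k-1|\le2M$ above $\Omega_N$. We get
\[
 A_N\le C\bigl(\Omega_NT_N+Z_N\Omega_N^{-1-\eta}+1\bigr).
\]
The first term is at most $N^{1/(2\kappa)}$. Since $\eta$ is arbitrary, (ii) follows.

(iii) The Laplace transform of $\dot y_k+e^{-t}$ is $(H_k-1)/\nu+1/(1+\nu)$. For $\nu=i\omega$ with $\omega\ge\omega_*$ it is $O(\omega^{-2})$, by Proposition \ref{prop:freq}(ii). The same splitting gives $\sup_t|\dot z_k|\le C(1+Z_N\Omega_N^{-\eta})$ for all $k$, with probability tending to $1$. Again $\eta$ is arbitrary.

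The Laplace transform of $\ddot z_k$ is $H_k$. For $k=1$ subtract $\tau b_1e^{-t}/(1+r_1)$ from $\ddot z_1$. Fourier inversion and Proposition \ref{prop:freq}(ii) then give
\[
 \sup_{t>0}|\ddot z_k(t)|\le C+\int_0^{\omega_*}M(i\omega)\,d\omega\le C(1+Z_N).\qedhere
\]
\end{proof}

If $\E\log r=0$, then $\E\sqrt r>1$ by Jensen's inequality. So Theorems \ref{thm:nec}, \ref{thm:energy} and \ref{thm:main} combine as follows.

\begin{Corollary}
Assume (A1)--(A3) and $\E\sqrt r\ne1$. There is a damping $\tau$ for which the system is almost surely flock stable if and only if
\[
 \E\log r\le0<\log\E\sqrt r .
\]
\end{Corollary}

\begin{Remark}
Veerman \cite{V} asks for linear stability, subexponential frequency response, and subexponential transients in position, velocity and acceleration. For identical agents only $r=1$ meets all these requirements. The flocks of Theorem \ref{thm:main} meet them almost surely. Indeed, in the supremum norm over $k$ and $t$, equation \eqref{eq:y} gives $\|\ddot y\|\le C(\|y\|+\|\dot y\|)$. Landau's inequality $\|\dot y\|^2\le4\|y\|\,\|\ddot y\|$ then gives $\|\dot y\|+\|\ddot y\|\le CA_N$.
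\end{Remark}

\section{Examples}
\label{sec:examples}

Consider first a convoy satisfying (A2) and (A3), in which every vehicle is built to have ratio $e^m$ but has an independent error. Say $\log r$ is uniform on $[m-w,m+w]$. Then $\E\log r=m$, and $\E\sqrt r>1$ exactly when $m>-m_*$, where
\[
 m_*=2\log\frac{\sinh(w/2)}{w/2}=\frac{w^2}{12}+O(w^4).
\]
The theory of identical agents suggests the choice $m=0$. By Theorem \ref{thm:energy} it gives transients whose logarithm has order $\sqrt N$, however small $w>0$ is. A slight forward bias, $-m_*<m<0$, gives polynomial transients once the damping is large enough. As $m$ decreases to $-m_*$, the exponent $1/(2\kappa)$ decreases to $1$, which is the exponent of the exactly symmetric flock of identical agents. The damping threshold that we obtain depends on $m$ and $w$. For $m<-m_*$ the growth is exponential for every damping, and for every bounded choice of velocity coefficients.

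The second example shows that no single damping works for all the laws in Theorem \ref{thm:main}. Fix $g$ and $\tau$, and assume (A2) and (A3). Let $r$ be uniform on $[1/4,1/2]$ with probability $1-\delta$, and uniform on $[\delta^{-2},2\delta^{-2}]$ with probability $\delta$. For small $\delta$ we have $\E\log r<0$ and $\E\sqrt r>1$. Let $N'$ be the number of agents of the second kind.

For real $\nu=s\in(0,1]$ we have $0\le v_k\le\min(1,u_k)$ in \eqref{eq:riccati}. An agent of the first kind, or the last agent, has $u_k\le2gs^2+v_{k+1}/2$, where $v_{N+1}=0$. Summing gives $\sum v_k\le4gs^2N+2N'$. An agent of the second kind has $\log(1+u_k)\le C\log(1/\delta)$. Hence, almost surely,
\[
 \limsup N^{-1}\log D_N(s)\le4gs^2+C\delta\log(1/\delta).
\]
The constant $c_0$ of Proposition \ref{prop:lower} does not depend on $\delta$, since all the $\rho$'s lie in $[-1,0]$. Choose first $s$ and then $\delta$ so small that the right side is less than $c_0s$. By \eqref{eq:lower}, $A_N$ grows exponentially. By Theorem \ref{thm:main}, the same population has polynomial transients when $\tau$ is increased sufficiently.

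Three cases remain open. The first is the borderline $\E\sqrt r=1$, where $h$ vanishes on the negative axis. The second is a population with finitely many types of agent, where the averaging bound \eqref{eq:average} is not available. The third is that of unequal position and velocity ratios, for which we have proved only the necessary conditions.

\end{document}
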